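# Uniform risk of the sinc kernel estimator with fixed, random and oracle cut-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case sup-norm risk of the sinc kernel regression estimator over Hölder balls of compactly supported functions, with equidistant design and Gaussian errors. In one dimension, for integer smoothness, we find the exact asymptotic constants. Drawing the cut-off at random, independently of the data, has the effect of halving the Lebesgue constant, and even an oracle cannot choose the cut-off better. For the spherical kernel in dimension $d\ge2$ we find the exact rates. A fixed cut-off loses $(d-1)/2$ derivatives, whereas an oracle loses $d(d-1)/(2(d+1))$. Whenever the smoothness exceeds the latter number, a random cut-off attains the oracle rate.

*MSC:* Primary 62G08; secondary 42A10; 42B08

*Keywords:* Lebesgue constant; Nonparametric regression; Random bandwidth; Sinc kernel; Uniform risk

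## 1. Introduction

Let $f$ be a real function on $\mathbb R^d$ which vanishes outside $D=[-1,1]^d$, and suppose that we observe

$$Y_k=f(t_k)+\varepsilon_k,\qquad t_k=k/n,\quad k\in\{-n,\dots,n\}^d .$$

The Fourier kernel estimator with cut-off $m\in(0,n]$ is

$$\hat f_m(t)=n^{-d}\sum_k K_m(t-t_k)Y_k,\qquad K_m(u)=(2\pi)^{-d}\int_{|\omega|\le m}e^{i\omega\cdot u}\,d\omega .$$

For $d=1$ we have $K_m(u)=\sin(mu)/(\pi u)$, and this is the estimator of Bissantz and Holzmann (2007). They observe that its wiggliness does no harm in estimating $\int f^2$, although it does in recovering $f$. We ask how much of that harm is due to the kernel, and how much to the choice of $m$. A function which resonates with one cut-off need not resonate with all the others.

**Assumption 1.** The $\varepsilon_k$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. The function $f$ lies in the class $\mathcal F=\mathcal F(s,Q)$ of functions on $\mathbb R^d$ which vanish outside $D$, have continuous derivatives up to order $p=\lceil s\rceil-1$, and satisfy $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le Q|x-y|^{s-p}$ for $|\alpha|=p$. Here $s,Q>0$.

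Writing $\|\cdot\|_D$ for the supremum norm on $D$, we compare

$$R_n^{\rm fix}=\inf_{0<m\le n}\ \sup_{f\in\mathcal F}E\|\hat f_m-f\|_D,\qquad R_n^{\rm or}=\sup_{f\in\mathcal F}E\inf_{0<m\le n}\|\hat f_m-f\|_D$$

and, for an interval $I\subset(0,n]$,

$$R_n^{\rm ran}(I)=\sup_{f\in\mathcal F}\frac1{|I|}\int_I E\|\hat f_m-f\|_D\,dm .$$

The last quantity is the risk of a cut-off drawn uniformly from $I$, independently of the data. The oracle in $R_n^{\rm or}$ knows both $f$ and the data. Hence $R_n^{\rm or}$ is a lower bound for the risk of every rule which selects one cut-off in $(0,n]$, data-driven or not.

The minimax rate in this problem is $(\log n/n^d)^{s/(2s+d)}$ (Stone, 1982; see Korostelev, 1993, and Donoho, 1994, for exact constants). For recent accounts of the sinc estimator of a density, see Glad et al. (2026) and Hjort and Ushakov (2026).

The work closest to ours concerns Fourier sums without noise. Kolmogorov (1935) showed that their worst-case error on periodic functions with $|f^{(s)}|\le1$ is asymptotically $(4/\pi^2)m^{-s}\log m$. Oskolkov (1972) showed, with an unspecified constant, that in classes with a given modulus of continuity the logarithm can persist along every subsequence of cut-offs. For spherical sums the critical smoothness for uniform convergence is $(d-1)/2$ (cf. Alimov et al., 1976). Averages over the cut-off are the subject of strong summability, see Totik (1980) and, for spherical sums, Kuznetsova and Podkorytov (2014). In that theory the average is taken at a fixed point. Here the worst point is chosen after the cut-off, and the answers are different. To our knowledge neither the constant $2/\pi^2$ nor the smoothness threshold $d(d-1)/(2(d+1))$ found below has been identified before.

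In Section 2 we obtain exact constants for $d=1$ and integer $s$. Section 3 gives the rates for $d\ge2$ and all $s>0$. The lemmas are proved in the Appendix.

Throughout, $S_mg=K_m*g$, $Z_m=\hat f_m-E\hat f_m$ and $\tau_m^2=\sigma^2K_m(0)/n^d$. Positive constants $c,C$ may depend on $d,s,Q,\sigma$ and on fixed auxiliary parameters, but not on $n$, $m$ or $f$.

## 2. Exact constants in one dimension

For $q=1,2$ put

$$\Lambda_q=\frac4{q\pi^2},\qquad M_q=\left(\frac{2\pi s\,\Lambda_q^2Q^2\,n\log n}{(s+1)(2s+1)\sigma^2}\right)^{1/(2s+1)},\qquad r_q=\frac{\Lambda_qQ\log n}{(s+1)M_q^{s}} .$$

**Theorem 2.** *Let $d=1$ and $s\in\mathbb N$, and suppose that Assumption 1 holds. Then, as $n\to\infty$,*

$$R_n^{\rm fix}\sim r_1,\qquad R_n^{\rm or}\sim R_n^{\rm ran}\big([M_2,(1+1/\log n)M_2]\big)\sim r_2=2^{-1/(2s+1)}r_1 .$$

**Remark 1.** The best fixed cut-off needs asymptotically $2^{1/s}$ times as many observations as the random one to reach the same risk. For Lipschitz functions this is twice as many.

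**Remark 2.** Both $r_1$ and $r_2$ exceed the minimax rate by a factor of order $(\log n)^{1/(2s+1)}$. So no selection rule makes the sinc estimator rate optimal in the supremum norm. Integrable flat-top kernels (McMurry and Politis, 2004) have no Lebesgue factor, and our results do not argue against using them. Note also that $M_q$ depends on $s$, $Q$ and $\sigma$.

**Remark 3.** The bias is governed by the operator

$$T_mg(x)=\frac1\pi\int_{|u|>1/m}g(x-u)\,\frac{e^{imu}}u\,du .$$

For real $g$ with $|g|\le1$, the function $\exp(a|T_mg(x)|)$ has bounded integral in $x$ if $a<\pi^2/4$. The key fact, Lemma 6(c), is that after averaging over $m$ this remains true for all $a<\pi^2/2$.

**Remark 4.** Bissantz and Holzmann (2007, Remark 3) obtain the pointwise mean square error $O(n^{-2s/(2s+1)})$ from a decay condition on the Fourier transform. That condition does not follow from $s$ bounded derivatives. Indeed, by (4) below, a fixed $m\asymp n^{1/(2s+1)}$ has worst-case bias of order $m^{-s}\log n$ on $\mathcal F$. Randomization restores their rate: if $m$ is uniform on $[M,2M]$ with $M=n^{1/(2s+1)}$, then Lemmas 4(a) and 5, with (7) and (8), bound the pointwise mean square error by $C(M^{-2s}+M/n)$.

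**Proof of Theorem 2.** We treat the fixed cut-off ($q=1$) and the other two risks ($q=2$) together. Write $M=M_q$, $\Lambda=\Lambda_q$, $L=\log n$, $\theta=1/(s+1)$ and $b=\Lambda QM^{-s}\log M$. Since $\tau_m^2=\sigma^2m/(\pi n)$ and $\log M\sim L/(2s+1)$,

$$r_q\sim(2-\theta)b,\qquad \tau_M^2\log M\sim2(1-\theta)b^2 .\tag{1}$$

For $f\in\mathcal F$ we put $g=f^{(s)}/Q$, so that $|g|\le1$ almost everywhere.

*Upper bounds.* Fix $0<a<1/\Lambda$, put $\lambda=aM^s/Q$, and let $M\le m\le(1+1/L)M$. By Lemma 5,

$$\lambda|\hat f_m-f|\le\max(W_+,W_-)+C,\qquad W_\pm=a|T_mg|\pm\lambda Z_m .$$

Every absolutely continuous $W$ on $[-1,1]$ satisfies $\max e^W\le\int_{-1}^1e^W(1+|W'|)$. The function $|T_mg|$ has Lipschitz constant $4m/\pi$, by (6). Under the exponential tilt by $\pm\lambda Z_m(x)$, the Gaussian variable $Z_m'(x)$ keeps its variance and acquires the mean $\pm\lambda\operatorname{Cov}(Z_m(x),Z_m'(x))$. Hence Lemma 4(a) gives

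$$E\big[e^{\pm\lambda Z_m(x)}|Z_m'(x)|\big]\le e^{\lambda^2\tau_m^2/2}\,m\tau_m(1+\lambda\tau_m).$$

By (1), $\lambda^2\tau_m^2/2\sim a^2\Lambda^2(1-\theta)\log M$. Therefore

$$E\exp(\lambda\|\hat f_m-f\|_D)\le M^{1+a^2\Lambda^2(1-\theta)+o(1)}\int_{-1}^1e^{a|T_mg|}.\tag{2}$$

For $q=1$ take $m=M$. The integral is then bounded by Lemma 6(b). For $q=2$ its average over $m\in[M,(1+1/L)M]$ is $O(L)$, by Lemma 6(c). In both cases Jensen's inequality bounds the risk by

$$\lambda^{-1}(2-\theta+o(1))\log M=(2-\theta+o(1))\,b/(a\Lambda).$$

Letting $a\uparrow1/\Lambda$ proves the upper bounds.

*The least favourable function.* Let $\mathcal M=[M/L^2,ML]$ and $h=M^{\theta/q-1}$. Choose a smooth odd function $\eta$ with the following properties:

- $0\le\eta\le1$ on $[0,\infty)$, and $\eta=1$ on $[2L^3/M,h/2]$;
- $\eta=0$ on $[0,L^3/M]\cup[h,\infty)$;
- $|\eta^{(k)}|\le C(M/L^3)^k$ for $k\le s$.

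Let $P$ be a $2\pi$-periodic function with $P^{(s)}(y)=\operatorname{sign}\sin(y+s\pi/2)$. For $\nu\in\mathcal M$ put $\varphi_\nu(u)=\nu^{-s}\eta(u)P(\nu u)$. Leibniz' rule gives

$$\varphi_\nu^{(s)}(u)=\eta(u)\operatorname{sign}\sin(\nu u+s\pi/2)+O(1/L)\mathbf 1_{[-h,h]}(u).\tag{3}$$

Let the $x_j$ be the multiples of $hL^2$ in $[-1/4,1/4]$. There are $M^{1-\theta/q+o(1)}$ of them, and we attach to each a frequency $\nu_j\in\mathcal M$.

If $q=1$, the cut-off $m$ is given in advance. We set all $\nu_j=m$ if $m\in\mathcal M$, and all $\nu_j=M$ otherwise. If $q=2$, we choose $M^{\theta/2+o(1)}$ frequencies such that every point of $\mathcal M$ is within $1/h$ of one of them, and distribute these evenly among the $x_j$. In either case, each cut-off $m\in\mathcal M$ under consideration satisfies $|m-\nu_j|\le1/h$ for at least $J=M^{1-\theta+o(1)}$ indices $j$. Call these indices *resonant*.

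Finally, fix a smooth $\psi\ge0$, $\psi\not\equiv0$, supported in $[1/2,1]$. With $\nu_*=2M/L^2$, set

$$f(x)=Q(1-C_1/L)\sum_j\varphi_{\nu_j}(x-x_j)+c_1\nu_*^{-s}\psi(x)\cos(\nu_*x).$$

The summands have disjoint supports, so $f\in\mathcal F$ for large $C_1$ and small $c_1$.

*Cut-offs in $\mathcal M$.* Let $j$ be resonant. By Lemma 5, the bias at $x_j$ is $Qm^{-s}$ times

$$\frac1\pi\int_{|u|>1/m}g(x_j+u)\,\frac{\sin(mu+s\pi/2)}u\,du+O(1).$$

The summands with index $i\ne j$ contribute $O(\sum_{i\neq j}h/|x_i-x_j|)=O(1/L)$ to this integral. The term containing $\psi$ contributes $O(1)$. In the $j$th summand we may replace $m$ by $\nu_j$, drop the remainder in (3) and drop the factor $1-C_1/L$, each at a cost of $O(1)$. What is left is

$$\frac1\pi\int\frac{\eta(u)}u\,|\sin(\nu_ju+s\pi/2)|\,du=\frac4{\pi^2}\log(hM)+O(\log L).$$

Thus, with $y=m/M$ and uniformly in $m\in\mathcal M$,

$$E\hat f_m(x_j)-f(x_j)=(1+o(1))\,\theta b\,y^{-s}.\tag{4}$$

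Fix $\epsilon\in(0,1/2)$. We have $m|x_i-x_j|\ge M^{\theta/q}$ for $i\neq j$, so Lemma 4(c) applies to the resonant points. By (1), $\tau_m\sqrt{2\log J}\sim2(1-\theta)by^{1/2}$. Hence, for some $\gamma'>0$, outside an event of probability $\exp(-n^{\gamma'})$,

$$\|\hat f_m-f\|_D\ge(1-2\epsilon)\,b\,\big(\theta y^{-s}+2(1-\theta)y^{1/2}\big)\ge(1-2\epsilon)(2-\theta)b .$$

The last step holds because the bracket is minimal at $y=1$. For $q=2$ we apply this on a net of mesh $n^{-3}$ in $\mathcal M$. By Lemma 4(d), with probability tending to one the bound then holds for all $m\in\mathcal M$, up to an error $O(n^{-2})$.

*The remaining cut-offs.* By Lemma 4(e), with probability tending to one, all $m\in[ML,n]$ have error at least $c\tau_{ML}\sqrt L$. This is of larger order than $b$.

For $m\le M/L^2=\nu_*/2$, put $\psi_*(x)=\psi(x)\cos(\nu_*x)$. Then $\|S_m\psi_*\|_\infty\le C_N\nu_*^{-N}$ for every $N$, and so $|\int\hat f_m\psi_*|\le C_N\nu_*^{-N}\max_k|Y_k|$. On the other hand, $\int f\psi_*\ge c\nu_*^{-s}$. So on the event $\max_k|Y_k|\le n$, all these cut-offs have error at least $c\nu_*^{-s}\ge cM^{-s}L^2$. This too is of larger order than $b$.

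Since $\epsilon$ is arbitrary, $R_n^{\rm fix}\ge(1-o(1))r_1$ and $R_n^{\rm or}\ge(1-o(1))r_2$. As $R_n^{\rm or}\le R_n^{\rm ran}(I)$, the proof is complete. □

## 3. Rates in several dimensions

For $d\ge2$ randomization improves the exponent of the rate. In this section put

$$\kappa_1=\frac{d-1}2,\qquad\kappa_2=\frac{d(d-1)}{2(d+1)},\qquad\beta_q=\max(s-\kappa_q,0),\qquad M_q=\left(\frac{n^d}{\log n}\right)^{1/(2\beta_q+d)} .$$

**Theorem 3.** *Let $d\ge2$ and $s>0$, and suppose that Assumption 1 holds. Then, as $n\to\infty$,*

$$R_n^{\rm fix}\asymp\left(\frac{\log n}{n^d}\right)^{\beta_1/(2\beta_1+d)},\qquad R_n^{\rm or}\asymp\left(\frac{\log n}{n^d}\right)^{\beta_2/(2\beta_2+d)} .$$

*If $s>\kappa_2$, then also $R_n^{\rm ran}([M_2,2M_2])\asymp R_n^{\rm or}$.*

**Remark 5.** For Lipschitz functions in the plane, the exponent of $\log n/n^2$ is $1/6$ for the best fixed cut-off and $1/5$ for the random one. The minimax exponent is $1/4$. For $\kappa_2<s\le\kappa_1$, as for Lipschitz functions in three dimensions, no deterministic sequence of cut-offs is consistent uniformly over $\mathcal F$, but the random cut-off is. For $s\le\kappa_2$ not even the oracle is.

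**Remark 6.** The proof also yields a sharp result on spherical Fourier integrals. If $f\in\mathcal F(s,Q)$ with $s>\kappa_2$, then Lemma 7, applied to the function $f_2$ below, gives

$$\frac1M\int_M^{2M}\|S_mf-f\|_\infty^2\,dm\le CM^{-2(s-\kappa_2)}.$$

So $S_mf\to f$ uniformly along some sequence of radii. For $s=\kappa_2$, the function $\xi F_\infty$ in the proof of Lemma 8 admits no such sequence. In the plane the critical Hölder exponent for subsequences is therefore $1/3$, against $1/2$ for convergence along all radii.

**Proof of Theorem 3.** Write $M=M_q$ and $\beta=\beta_q$. Then $M=o(n)$, $M\ge n^c$ and $\tau_M\sqrt{\log n}\asymp M^{-\beta}$, which is the asserted rate.

*Upper bounds.* If $\beta=0$, let $m\to0$. Otherwise let $M\le m\le2M$. With the kernel $v_R$ and the sampling measure $\Delta$ defined in the Appendix, put $f_1=v_{M/2}*f$ and $f_2=f-f_1$. Taylor's formula and the decay of $v$ give $|f_2(x)|\le CM^{-s}(1+|x|)^{-d-1}$.

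The spectrum of $f_1$ lies in $\{|\omega|\le M\}$, so $K_m*\Delta f_1=f_1$ by (5). Therefore

$$E\hat f_m-f=S_mg-f_2,\qquad g=v_{2M}*\Delta f_2 .$$

The function $g$ does not depend on $m$. As $2M\le n$, both $\|g\|_\infty$ and $\|g\|_1$ are $O(M^{-s})$, and hence so is $\|g\|_2$. By Lemma 7 the bias is $O(M^{\kappa_1-s})$ at $m=M$, and its sup-norm is $O(M^{\kappa_2-s})$ on average over $[M,2M]$. Lemma 4(b) bounds the stochastic term by $CM^{-\beta}$.

*Lower bound for a fixed cut-off.* For $m\ge M$ use Lemma 4(e). For $m\le M$ it suffices, by Jensen's inequality, to bound the bias from below.

Fix a smooth $\xi_0\ge0$, $\xi_0\not\equiv0$, supported in $\{1/2\le|x|\le1\}$. The Bessel asymptotics of $K_m$ show that $f=cm^{-s-\kappa_1}\xi_0K_m$ lies in $\mathcal F$. They also show that $\int\xi_0K_m^2\ge cm^{d-1}$ once $m$ exceeds a constant $m_1\geq1$. Since $f(0)=0$, the bias at the origin is

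$$cm^{-s-\kappa_1}\Big(\int\xi_0K_m^2+O(m^d/n)\Big)\ge cm^{\kappa_1-s}\ge cM^{-\beta}.$$

For $m\le m_1$ we use the following fact.

(∗) *If $u\not\equiv0$ is continuous, vanishes outside $D$, and vanishes on a nonempty open subset of $D$, then $\inf_{0\le m\le m_1}\|S_mu-u\|_D>0$.*

Indeed, $S_mu$ is real analytic and so cannot equal $u$ on $D$, and the norm is continuous in $m$. We apply (∗) to a fixed such $f\in\mathcal F$, for which $E\hat f_m\to S_mf$ uniformly in $m\le m_1$.

*Lower bound for the oracle.* Lemma 8 provides $f\in\mathcal F$ with $\|E\hat f_m-f\|_D\ge c_2M^{-\beta}$ for all $m\le M$. By Lemma 4(b) and Markov's inequality, a small fixed $\epsilon>0$ makes $\sup_{m\le\epsilon M}\|Z_m\|_D\le c_2M^{-\beta}/2$ with probability at least $1/2$. By Lemma 4(e), with probability tending to one all $m\in[\epsilon M,n]$ have error at least $cM^{-\beta}$. Hence $R_n^{\rm or}\ge cM^{-\beta}$. □

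## Appendix

We write $\chi_u(\omega)=\int e^{-i\omega\cdot x}u(x)\,dx$. Fix a real Schwartz function $v$ with $\chi_v=1$ for $|\omega|\le1$ and $\chi_v=0$ for $|\omega|\ge2$, and put $v_R=R^dv(R\,\cdot)$. Let $\Delta u=n^{-d}\sum_{k\in\mathbb Z^d}u(k/n)\delta_{k/n}$, so that $E\hat f_m=K_m*\Delta f$. For Schwartz functions $u$, Poisson's formula reads

$$\chi_{\Delta u}(\omega)=\sum_{k\in\mathbb Z^d}\chi_u(\omega+2\pi nk).\tag{5}$$

We use the standard asymptotics of Bessel functions (Stein, 1993, Chapter VIII). In particular,

$$|\partial^\alpha K_m(u)|\le Cm^{d+|\alpha|}(1+m|u|)^{-(d+1)/2}.$$

**Lemma 4.** *Let $0<m\le n$ and $\gamma,\epsilon\in(0,1)$. The following hold uniformly in $f\in\mathcal F$, for large $n$.*

(a) *$\operatorname{Var}Z_m(x)\le\tau_m^2$, and $\operatorname{Var}Z_m'(x)\le m^2\tau_m^2$ if $d=1$.*

(b) *$E\sup_{m\le M}\|Z_m\|_D\le C\tau_M\sqrt{\log n}$ for $1\le M\le n$.*

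(c) *There is $\gamma'>0$ such that, whenever $J\ge n^\gamma$ and $x_1,\dots,x_J\in[-1/2,1/2]^d$ satisfy $m|x_i-x_j|\ge n^\gamma$ for $i\ne j$,*

$$\mathbb P\Big(\max_jZ_m(x_j)\le(1-\epsilon)\tau_m\sqrt{2\log J}\Big)\le\exp(-n^{\gamma'}).$$

(d) *On the event $\max_k|Y_k|\le n$, whose probability tends to one, $m\mapsto\|\hat f_m-f\|_D$ has Lipschitz constant $Cn^d$.*

(e) *With probability tending to one, $\|\hat f_m-f\|_D\ge c\tau_m\sqrt{\log n}$ for all $m\in[n^\gamma,n]$.*

**Proof.** The product $K_m(x-\cdot)K_m(x'-\cdot)$ has spectrum in $\{|\omega|\le2m\}$. So Poisson summation gives

$$n^{-d}\sum_{k\in\mathbb Z^d}K_m(x-k/n)K_m(x'-k/n)=K_m(x-x').$$

This identity and its analogue for $K_m'$ prove (a). The bounds $|\partial_mK_m|\le Cn^{d-1}$ and $|\nabla K_m|\le Cn^{d+1}$ prove (d). They also reduce (b) to a Gaussian maximum over a net in $(m,x)$ with polynomially many points.

For (c), note that if $x,x'\in[-1/2,1/2]^d$, the terms with $k/n\notin D$ contribute $O(m^{d-1})$ to the above identity. Thus the $Z_m(x_j)$ have variances $(1+o(1))\tau_m^2$ and correlations at most $\varrho=Cn^{-\gamma}$. Slepian's (1962) inequality states that the distribution function of the maximum of a standardized Gaussian vector increases with the correlations. So, with i.i.d. standard normal $\zeta_j$, the probability in (c) is at most

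$$\mathbb P\Big(\sqrt\varrho\,\zeta_0+\sqrt{1-\varrho}\max_{1\le j\le J}\zeta_j\le(1-\tfrac\epsilon2)\sqrt{2\log J}\Big)\le\mathbb P(\sqrt\varrho\,\zeta_0<-1)+\Phi\big((1-\tfrac\epsilon4)\sqrt{2\log J}\big)^J .$$

This is at most $e^{-1/(2\varrho)}+\exp(-J^{\epsilon/4})$.

For (e), apply (c) with $\gamma/2$ in place of $\gamma$ to a grid of spacing $m^{-1/2}$. By Anderson's (1955) inequality, shifting a centred Gaussian vector cannot increase the probability of a centred cube, so the bias may be ignored. A union bound over a net of mesh $n^{-3d}$ in $m$, together with (d), finishes the proof. □

**Lemma 5.** *In the setting of Theorem 2, with $g=f^{(s)}/Q$, uniformly for $x\in D$ and $2\le m\le M_q\log n$,*

$$E\hat f_m(x)-f(x)=Qm^{-s}\big(\operatorname{Im}(i^{-s}T_mg(x))+O(1)\big).$$

**Proof.** The function $K_m(x-\cdot)f$ has total variation $O(m\log m)$. Hence $E\hat f_m-S_mf=O(m\log m/n)=o(m^{-s})$. Moreover, $f-S_mf=Q\,k*g$, where

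$$k(u)=\frac1\pi\int_m^\infty\omega^{-s}\cos(\omega u-s\pi/2)\,d\omega .$$

We have $|k|\le Cm^{1-s}$; for $s=1$ this is the boundedness of the sine integral. Two integrations by parts give

$$k(u)=-\frac{m^{-s}\sin(mu-s\pi/2)}{\pi u}+O(m^{-s-1}u^{-2}).$$

Use the first estimate for $|u|\le1/m$ and the second for $|u|>1/m$. □

For the next lemma let $T_{m,\delta}$ be defined like $T_m$, but with integration over $|u|>\delta$. For compactly supported $g$ with $|g|\le1$,

$$\big||T_{m,\delta}g(x)|-|T_{m,\delta}g(x')|\big|\le\frac{4|x-x'|}{\pi\delta},\tag{6}$$

$$|T_{m,\delta}g-T_{m,\delta'}g|\le\frac2\pi\,|\log(\delta'/\delta)|,\tag{7}$$

$$\int_{\mathbb R}|T_{m,\delta}g(x)|^2\,dm\le\frac4{\pi\delta}.\tag{8}$$

For (6), note that $e^{-imx}T_{m,\delta}g(x)$ is the convolution of $ge^{-im\cdot}$ with a kernel of total variation $4/(\pi\delta)$. The bound (7) is immediate, and (8) is Plancherel's theorem in the variable $m$.

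**Lemma 6.** *Let $g$ be real, with $|g|\le1$, and let $a>0$. Suppose that $g$ vanishes outside an interval $I$ with $|I|\ge1/m$. Then*

(a) *$|T_mg|\le(4/\pi^2)\log(m|I|)+C$ on $I$;*

(b) *$\int_Ie^{a|T_mg|}\le C_a|I|$ if $a<\pi^2/4$.*

*If $g$ vanishes outside $[-1,1]$ and $M\ge1$, then*

(c) *$\displaystyle\frac1M\int_M^{2M}\!\!\int_{-1}^1e^{a|T_mg(x)|}\,dx\,dm\le C_a$ if $a<\pi^2/2$.*

**Proof.** (a) For each phase $\alpha$, the real part of $e^{i\alpha}T_mg$ is at most

$$\frac1\pi\int_{1/m<|u|<|I|}\frac{|\cos(mu+\alpha)|}{|u|}\,du,$$

and $|\cos|$ has mean $2/\pi$.

(b) Let $p_m$ be the uniform density on $[-\pi/m,\pi/m]$, and put $\bar g=p_m*(ge^{-im\cdot})$. Since $g$ is real, the same consideration of phases gives $|\bar g|\le2/\pi$. Also, $\bar g$ is supported in an interval $I'\supset I$ with $|I'|\le(1+2\pi)|I|$.

Let $H$ be the Hilbert transform, with kernel $1/(\pi u)$. Then

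$$Hp_m(u)=\frac m{2\pi^2}\log\left|\frac{mu+\pi}{mu-\pi}\right|.$$

Its $L_1$-distance from $\mathbf 1_{|u|>1/m}/(\pi u)$ is finite and independent of $m$. Therefore $|T_mg|\le|H\bar g|+C$.

By Zygmund (1959, Chapter VII, Theorem 2.11), the conjugate function of a real periodic $w$ with $|w|\le1$ satisfies $\int_0^{2\pi}e^{a_0|\tilde w|}\le C_{a_0}$ for $a_0<\pi/2$. Rescaling $I'$ to $[-1,1]$, where the periodic and non-periodic kernels differ by a bounded function, gives $\int_{I'}e^{a_0|Hw|}\le C_{a_0}|I'|$ for such $w$ supported in $I'$. Apply this to $w=(\pi/2)\operatorname{Re}(e^{i\alpha}\bar g)$ for finitely many equally spaced phases $\alpha$. With enough phases, $\max_\alpha\operatorname{Re}(e^{i\alpha}z)/|z|$ is uniformly as close to one as we wish, and (b) follows.

(c) We use a stopping time argument of John–Nirenberg type. For $j\ge0$ put $\delta_j=2^j/M$, and call the intervals $[k\delta_j,(k+1)\delta_j)$, $k\in\mathbb Z$, those of level $j$. Such an interval is *$m$-bad* if $|T_{m,\delta_j}g|>1$ at its centre. By (8), a given interval of level $j$ is $m$-bad for a set of $m$ of measure at most $(4/\pi)M2^{-j}$. If $\delta_j\ge4$, no interval of level $j$ which meets $[-1,1]$ is bad.

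Fix $m\in[M,2M]$ and $x\in[-1,1]$, and consider the lowest level at which the interval containing $x$ is not $m$-bad. If this level is $0$, then $|T_mg(x)|\le C$ by (6) and (7).

Otherwise denote this level by $j+1$. Then $x$ lies in an $m$-bad interval $I$ of level $j$, and (6) and (7) give $|T_{m,\delta_j}g(x)|\le C$. Let $3I$ be the concentric interval of triple length. The function $u\mapsto(g\mathbf 1_{3I})(x-u)$ equals $g(x-u)$ for $|u|\le\delta_j$ and vanishes for $|u|>2\delta_j$. Hence

$$|T_mg(x)|\le|T_m(g\mathbf 1_{3I})(x)|+C .$$

Since $a<\pi^2/2$, we can choose $0<a'\le a$ with $a'<\pi^2/4$ and $\gamma:=4(a-a')/\pi^2<1$. Using (a) for the exponent $a-a'$ and (b) for the exponent $a'$, we obtain

$$\int_I\exp\big(a|T_m(g\mathbf 1_{3I})|\big)\le C|I|2^{j\gamma}.$$

Now sum over the bad intervals and average over $m$. At each level with $\delta_j<4$, the intervals meeting $[-1,1]$ have total length at most $10$. So the left-hand side of (c) is at most $C+C\sum_{j\ge0}2^{j\gamma}2^{-j}<\infty$. □

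**Lemma 7.** *Let $d\ge2$, $M\ge4$ and $\|g\|_\infty+\|g\|_2\le1$. Then*

$$\|S_Mg\|_\infty\le CM^{\kappa_1},\qquad\frac1M\int_M^{2M}\|S_mg\|_\infty^2\,dm\le CM^{2\kappa_2}.$$

**Proof.** We use the dyadic decomposition familiar from Bochner–Riesz means (cf. Stein, 1993, Chapter IX). Smoothing is balanced against a thin shell, much as in the lattice point problem (Hlawka, 1950).

Let $0\le\Theta\le1$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\mu_w(\omega)=\Theta((|\omega|-m)/w)$ for $w\le m/2$. If $w\le m/4$, then $\mu_w-\mu_{2w}$ is supported in a shell of volume $O(m^{d-1}w)$, and its derivatives of order $l$ are $O(w^{-l})$. By Plancherel's theorem and the Cauchy–Schwarz inequality, its kernel $k$ satisfies

$$\|k\|_1\le Cw^{-d/2}\|(1+w|x|)^dk\|_2\le C(m/w)^{\kappa_1}.$$

The same argument applies to $\mu_w$ itself when $m/4<w\le m/2$. By telescoping, the kernel of $\mu_w$ has $L_1$-norm $O((m/w)^{\kappa_1})$ for every $w\le m/2$.

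The multiplier $\mathbf 1_{|\omega|\le m}-\mu_w$ is bounded by one and supported in $\{m-w\le|\omega|\le m\}$. Consequently,

$$\|S_mg\|_\infty^2\le C(m/w)^{d-1}+Cm^{d-1}w\int_{m-w\le|\omega|\le m}|\chi_g|^2 .$$

The choice $w=1$ gives the first assertion. The average of the last integral over $m\in[M,2M]$ is $O(w/M)$, so $w=M^{1/(d+1)}$ gives the second. □

**Lemma 8.** *In the setting of Theorem 3, with $M=M_2$, there is for every large $n$ a function $f\in\mathcal F$ such that $\|E\hat f_m-f\|_D\ge cM^{-\beta_2}$ for all $0<m\le M$.*

**Proof.** We superpose spherical waves which focus at different points for different cut-offs. Enumerate the points of the grids $2^{-i}\mathbb Z^d\cap[-1/2,1/2]^d$, $i=1,2,\dots$, grid by grid and without repetition. The resulting sequence satisfies $|x_j-x_k|\ge j^{-1/d}/2$ for $k<j$. For $j\ge8$ put $\nu_j=j^{1+1/d}$ and $w_j=2j^{1/d}$, so that $\nu_j\ge4w_j$.

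Let $\Omega(t)$ be the mean of $\cos(tz_1)$ over $z$ in the unit sphere. For $t\ge1$ we have $\Omega(t)=\operatorname{Re}(e^{it}A(t))$ with $|A^{(l)}(t)|\le C_lt^{-\kappa_1-l}$. In particular, $|\Omega^{(l)}(t)|\le C_lt^{-\kappa_1}$ for all $t>0$. Choose a real $\Psi\in C_c^\infty(-2,2)$ with $\Psi^{(d-1)}=1$ on $[-1,1]$, and define

$$u_j(x)=\int\Psi^{(d)}(y)\,\Omega\big((\nu_j+w_jy)|x-x_j|\big)\,dy .$$

This is a Schwartz function with spectrum in $\{||\omega|-\nu_j|\le2w_j\}$, and $S_mu_j$ is the same integral restricted to $\nu_j+w_jy\le m$. Therefore

$$S_mu_j(x_j)-u_j(x_j)=1\quad\text{if }|m-\nu_j|\le w_j,\qquad|S_mu_j(x)-u_j(x)|\le C(\nu_j|x-x_j|)^{-\kappa_1}.\tag{9}$$

Furthermore, for all $\alpha$ and $N$,

$$|\partial^\alpha u_j(x)|\le C_{\alpha,N}\,\nu_j^{|\alpha|}j^{-\kappa_1}(1+w_j|x-x_j|)^{-N}.\tag{10}$$

For $\alpha=0$ and $w_j|x-x_j|\le1$, this follows by moving all $d$ derivatives from $\Psi$ to $\Omega$. For $\alpha=0$ and $w_j|x-x_j|>1$, integrate by parts $N$ times against $e^{iw_jy|x-x_j|}$. The general case follows from $u_j=v_{2\nu_j}*u_j$.

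Put $R_i=2^{i(1+1/d)}$ and note that $\kappa_1=(1+1/d)\kappa_2$. Then (10) and the separation of the $x_j$ give

$$\sum_{2^i\le j<2^{i+1}}|\partial^\alpha u_j(x)|\le CR_i^{|\alpha|-\kappa_2}.\tag{11}$$

Let $F_J=\sum_{j=8}^Ju_j$. Let $\xi$ be smooth, equal to $1$ on $[-3/4,3/4]^d$, and supported in $[-7/8,7/8]^d$. By (10), the functions $e_J=(1-\xi)F_J$ form a bounded set in the Schwartz space. By (11), $F_J$ converges uniformly to a limit $F_\infty$.

Again by (11), the increments at distance $t$ of the $p$th order derivatives of $\xi F_J$ are at most

$$C\sum_{2^i\le J}R_i^{p-\kappa_2}\min(1,R_it)\le C\nu_J^{\beta_2}t^{s-p}.$$

For $s\ne\kappa_2$, this follows from $\min(1,R_it)\le(R_it)^{s-p}$. For $s=\kappa_2$, split the sum at $R_i=1/t$ and use that $\kappa_2$ is not an integer. Thus $c\nu_J^{-\beta_2}\xi F_J\in\mathcal F$.

Next let $m\le\nu_J$ be large, and let $j$ be the least index with $\nu_j\ge m$. Then $|m-\nu_j|\le w_j$. We evaluate $S_mF_J-F_J$ at $x_j$. By (9), the $j$th term equals $1$. The terms with $k\neq j$ are of three kinds:

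- If $\nu_k+2w_k\le m$, the term vanishes.
- If $\nu_k-2w_k\ge m$, then $k>j$ and the term equals $-u_k(x_j)$. By (11), these terms sum to $O(j^{-\kappa_1})$.
- If $|\nu_k-m|<2w_k$, then $|k-j|\le6$, because $|\nu_k-\nu_j|\ge|k-j|\max(j,k)^{1/d}$. By (9), each such term is $O(j^{-\kappa_1})$.

Since also $\|S_me_J-e_J\|_\infty\le C/m$, there is a constant $m_1$ such that

$$\|S_m(\xi F_J)-\xi F_J\|_D\ge1/2\qquad\text{for }m_1\le m\le\nu_J .$$

This bound passes to the limit $J\to\infty$ for every $m\ge m_1$, and so $\xi F_\infty\not\equiv0$. Applying (∗) to $\xi F_\infty$ extends the bound to $m\le m_1$ and all large $J$, with a smaller positive constant in place of $1/2$.

Finally, take the least $J$ with $\nu_J\ge M$. The spectrum of $F_J$ lies in $\{|\omega|\le3M\}$, and $M=o(n)$. By (5), for $m\le M$ we have $K_m*\Delta F_J=S_mF_J$ and $\|K_m*\Delta e_J-S_me_J\|_\infty=O(1/n)$. Hence $f=c\nu_J^{-\beta_2}\xi F_J$ has the required property. □
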